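# Monotone and convex decompositions of Lipschitz functions on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A locally Lipschitz function on a Hadamard manifold is convex exactly when its generalized gradient is monotone. We show that this equivalence does not pass to differences if bounds are to be kept. On every non-flat symmetric Hadamard manifold of rank at least two, we construct a smooth function whose gradient is a difference of two bounded monotone fields, but which is not a difference of two Lipschitz convex functions. If the non-Euclidean factor has rank at least two, the Lipschitz constants of every convex decomposition grow at least like a fixed positive power of the radius. For smooth data on a symmetric Hadamard manifold, linear growth always suffices, and in flat space no growth is needed.

**M.S.C. 2020:** 47H05, 26B25, 53C35, 49J52.

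**Key words:** Monotone vector field; difference of convex functions; generalized gradient; symmetric space; Hadamard manifolds.

## 1 Introduction

Monotone vector fields on Riemannian manifolds go back to Németh [15], and their set valued versions to [7, 14]. Barani [3, Theorem 4.2] proved that a locally Lipschitz function $f$ on a Hadamard manifold is convex if and only if its generalized gradient $\partial_cf$ is monotone. A version for lower semicontinuous functions is due to Hosseini [13].

In [3, Example 4.2] a nonconvex function is made convex by adding a multiple of the squared distance. This writes it as a difference of convex functions, a class studied since [11] and used in optimization on Hadamard manifolds (see [8]). If $f$ is a difference of two Lipschitz convex functions, then $\partial_cf$ is contained in a difference of two bounded monotone fields. The converse would extend Barani's theorem from cones to the linear spaces they span. It does not follow from that theorem, because the two fields need not be gradients.

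We prove that the converse fails on every non-flat symmetric Hadamard manifold of rank at least two. If the non-Euclidean factor has rank at least two, the loss on a ball of radius $R$ is at least of order $R^\gamma$, with an absolute constant $\gamma>0$. The first statement covers the manifold $\mathbb S^n_{++}$ of [3, Example 3.3] for $n\ge2$, and the second covers it for $n\ge3$. We do not determine the best exponent, and we do not settle the rank one case.

Earlier comparisons of monotone operators with subdifferentials split a subdifferential off a given operator in a linear space (see [2, 4, 17]). Our construction draws on three other known ideas:

- saddle functions generate monotone fields [16];
- a gain can be iterated over scales, as in the counterexamples of [5];
- geodesics in negative curvature can hide information until they separate, as in the oracle lower bounds of [10, 6].

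The obstruction is a Hardy inequality which holds for convex functions and fails for saddle functions. In a single plane, a convex function can get around it by placing curvature in advance where it will be needed. When many flats branch from one half-plane, it has to prepare for all of them at once.

Section 2 contains the geometric facts that we need. Section 3 carries out the construction in the plane, and Section 4 transfers it to symmetric spaces. Section 5 gives upper bounds for comparison and is not used in the proof of the main theorem.

## 2 Preliminary

Let $M$ be a finite dimensional Hadamard manifold with base point $o$. We write $\operatorname{Lip}(g,R)$ for the Lipschitz constant of $g$ on $B(o,R)$. A set valued field $X$ is *monotone* if
$$\langle\zeta,\exp_p^{-1}q\rangle+\langle\zeta',\exp_q^{-1}p\rangle\le0\qquad\text{for all }p,q\in M,\ \zeta\in X(p),\ \zeta'\in X(q).$$
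For a smooth field this means $\langle\nabla_vX,v\rangle\ge0$ for all $v\in TM$.

**Theorem 2.1** ([3, Theorem 4.2]). *A locally Lipschitz function $f:M\to\mathbb R$ is convex if and only if $\partial_cf$ is monotone.*

From now until the end of Section 4, $M$ is symmetric, non-flat, and of rank at least two. Thus $M=\mathbb R^k\times M_0$, where $k\ge0$ and $M_0$ is of noncompact type. We call $M_0$ the *non-Euclidean factor*.

We use the Iwasawa decomposition [12, Chapter VI] in the following form. There are a Euclidean space $\mathfrak a$ of dimension $\operatorname{rank}M$ and a simply connected nilpotent group $U$ with these properties. The Lie algebra of $U$ is an orthogonal sum $\mathfrak u=\bigoplus_\alpha\mathfrak u_\alpha$ over the positive roots $\alpha\in\mathfrak a^*$, and $[\mathfrak u_\alpha,\mathfrak u_{\alpha'}]\subseteq\mathfrak u_{\alpha+\alpha'}$. The manifold $M$ is $U\times\mathfrak a$, with $o=(1,0)$ and metric
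$$|da|^2+\sum_\alpha e^{2\alpha(a)}\,|(u^{-1}du)_\alpha|^2.\tag{2.1}$$
Each slice $\{u\}\times\mathfrak a$ is a totally geodesic flat. Let $\delta_a$ be the automorphism of $U$ that acts on $\mathfrak u_\alpha$ by $e^{-\alpha(a)}$. Then
$$(u',a')\mapsto(u\,\delta_a(u'),\,a+a')\tag{2.2}$$
is an isometry taking $o$ to $(u,a)$.

Fix $a_0\in\mathfrak a$ with $\alpha(a_0)\ge1$ for all positive roots. A tangent vector splits orthogonally as $v=v_0+v_\perp$, where $v_0\in\mathfrak a$ and $v_\perp=\sum v_\alpha$.

We choose two independent linear forms $x_1,x_2$ on $\mathfrak a$ and an index set $I$ as follows.

- If $\operatorname{rank}M_0\ge2$, then $x_1,x_2$ are distinct simple roots and $I=\{1,2\}$.
- Otherwise $x_1$ is the simple root, $x_2$ is any form independent of it, and $I=\{1\}$.

For $i\in I$ fix a unit vector $E_i\in\mathfrak u_{x_i}$. A simple root is not a sum of two positive roots, so $E_i\perp[\mathfrak u,\mathfrak u]$. Hence $s_i(\exp V):=\langle V,E_i\rangle$ defines a homomorphism $s_i:U\to\mathbb R$. We regard $x_i$ and $s_i$ as functions on $M$.

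**Lemma 2.2.** *Let $v$ be a tangent vector at $(u,a)$.*

(i) *For $w\in\mathfrak a$, the function $(u,a)\mapsto\langle w,a\rangle$ has Hessian $\sum_\alpha\alpha(w)|v_\alpha|^2$ in the direction $v$.*

(ii) *For $i\in I$ and a constant $C=C(M)$,*
$$|ds_i(v)|\le e^{-x_i}|v_\perp|,\qquad|\operatorname{Hess}s_i(v,v)|\le Ce^{-x_i}\big(|dx_i(v)||v_\perp|+|v_\perp|^2\big).$$

(iii) *If $u'=u\exp(\tau_1E_{i_1})\cdots\exp(\tau_lE_{i_l})$ and $T\ge0$, then*
$$d\big((u,a),(u',a)\big)\le2T|a_0|+e^{-T}\sum_{j=1}^l|\tau_j|e^{x_{i_j}(a)}.$$

*Proof.* By (2.1), constant fields $w,w'\in\mathfrak a$ and left invariant fields $V\in\mathfrak u_\alpha$ satisfy $\nabla_{w'}w=0$ and $\nabla_Vw=\alpha(w)V$. This gives (i), and also
$$\operatorname{Hess}s_i(v_0,v_0)=0,\qquad\operatorname{Hess}s_i(v_\perp,v_0)=-dx_i(v)\,ds_i(v).$$
The isometry (2.2) pulls $s_i$ back to $s_i(u)+e^{-x_i(a)}s_i$. So the norms of $ds_i$ and $\operatorname{Hess}s_i$ at $(u,a)$ are $e^{-x_i(a)}$ times their norms at $o$, and (ii) follows.

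For (iii), go from $(u,a)$ to $(u,a-Ta_0)$, follow the one parameter subgroups to $(u',a-Ta_0)$, and return to $(u',a)$. $\square$

## 3 Branching families in the plane

Let $Q=[-1,1]^2$, with coordinates $y=(y_1,y_2)=(t,z)$. In this section $c,C$ denote positive absolute constants. Fix $\beta\in C_c^\infty((-1,1))$ with $0\le\beta\le1$ and $\beta=1$ on $[-\frac12,\frac12]$.

We begin with the Hardy inequality and a trace estimate.

**Lemma 3.1.** *Let $h$ be smooth and convex on $Q$.*

(i) *For $\chi\in C_c^\infty((-1,1))$, $\delta>0$ and $0<L\le1$,*
$$\int_0^L\!\!\int\frac{\chi(z)^2h_{zz}}{(t+\delta)^2}\,dz\,dt\le4\int_0^L\!\!\int\chi'(z)^2h_{tt}\,dz\,dt+\frac2\delta\int\chi(z)^2h_{zz}(0,z)\,dz.$$

(ii) *For $|z|\le\frac12$ and $0<\ell\le\frac12$,*
$$\int_{-1/2}^{1/2}h_{tt}(t,z)\,dt\le C\Big(\frac1\ell\int_Qh_{tt}+\ell\int_Qh_{zz}\Big).$$
*The same holds with $t$ and $z$ exchanged.*

*Proof.* (i) Integrating by parts in $z$ and using $h_{tz}^2\le h_{tt}h_{zz}$, we get
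$$\frac d{dt}\int\frac{\chi^2h_{zz}}{t+\delta}\,dz=-\int\frac{\chi^2h_{zz}}{(t+\delta)^2}\,dz-2\int\frac{\chi\chi'h_{tz}}{t+\delta}\,dz\le-\frac12\int\frac{\chi^2h_{zz}}{(t+\delta)^2}\,dz+2\int\chi'^2h_{tt}\,dz.$$
Integrate over $[0,L]$ and discard the nonnegative term at $t=L$.

(ii) Put $F(z)=\int\beta(t)h_{tt}(t,z)\,dt\ge0$. Then $F''(z)=\int\beta''(t)h_{zz}(t,z)\,dt$. Hence $\int F\le\int_Qh_{tt}$ and $\int|F''|\le C\int_Qh_{zz}$. Now average the inequality
$$2F(z)\le F(z+r)+F(z-r)+r\int|F''|$$
over $0<r<\ell$. $\square$

**Definition 3.2.** A pair $(\psi,\varphi)$ of smooth functions on $\mathbb R^2$, supported in the interior of $Q$, is *admissible* if
$$S_\psi:=\operatorname{diag}(1+\psi_{tt},\,1-\psi_{zz})\ge0\qquad\text{and}\qquad S_\psi+D^2\varphi\ge0.$$

Admissibility says that $y+(\psi_t,-\psi_z)$ is monotone, and stays monotone after $\nabla\varphi$ is added. The functions $\psi_{tt}$, $-\psi_{zz}$, $(\varphi+\psi)_{tt}$ and $(\varphi-\psi)_{zz}$ are all at least $-1$. Integrating from both sides of $Q$ gives
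$$|\psi_t|,\ |\psi_z|,\ |\varphi_t|,\ |\varphi_z|,\ |\varphi|\le4.\tag{3.1}$$

**Definition 3.3.** Let $K\ge2$ and $D\ge0$ be integers. Suppose that each *switch* $\nu\in\{1,\dots,D\}$ has a *direction* $i(\nu)\in\{1,2\}$ and a *level* $c_\nu\in[-1,1]$. Put $H_\nu=\{y:y_{i(\nu)}\le c_\nu\}$.

(i) A *branching family* assigns an admissible pair $(\psi^\omega,\varphi^\omega)$ to each $\omega\in\{1,\dots,K\}^D$, so that the pairs for $\omega,\omega'$ agree on $H_\nu$ whenever $\omega,\omega'$ differ only at $\nu$.

(ii) An *$\eta$-convexifier* of the family consists of convex functions $h^\omega$ on $Q$ such that each $\varphi^\omega+h^\omega$ is convex, and $|h^\omega-h^{\omega'}|\le\eta$ on $Q\cap H_\nu$ whenever $\omega,\omega'$ differ only at $\nu$.

Fix an integer $N\ge4$, and put
$$K=N2^N,\qquad J(h)=\int_Q\Big(h_{tt}+\frac1Nh_{zz}\Big).$$
Let $\mathbb E$ denote the average over $\omega$. We say that a branching family has *strength* $(\sigma,b)$ if, for every $\eta\ge0$, every smooth $\eta$-convexifier satisfies
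$$\mathbb E\,J(h^\omega)\ge\sigma-b\eta.$$

**Lemma 3.4.** *There is a constant $C_N$ with the following property. From a branching family of strength $(\sigma,b)$ with $D$ switches, one can construct a family of strength $\big(c\sqrt N\,\sigma,\ C_N(b+1)\big)$ with at least one and at most $C_N(D+1)$ switches. If $D=0$, the new family has a single switch, of direction $1$.*

*Proof.* **Step 1: $K$ saddle functions that agree for $t\le0$.** For $0<L\le\frac14$ put $p_L(z)=\beta(z)\sqrt{z^2+L^2}$. Then
$$0\le p_L\le2,\qquad p_L''\ge\frac1{3L}\mathbf 1_{[-L,L]}-C.$$
Put $p_*=p_{4^{-K}}$. Fix $j\in\{1,\dots,K\}$, and write $L=4^{-j}$ and $\tau_k=2^{-k}L$ for $1\le k\le N$. Note that $0\le p_L-p_*\le L\beta$.

Fix a smooth $\rho:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\frac12]$ and equals $1$ on $[1,\infty)$. Set
$$\theta(t)=\frac t{2L}\,\rho\Big(\frac t{\tau_N}\Big)\,\beta\Big(\frac t{2L}\Big).$$
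Then $\theta\in C_c^\infty((0,\frac12))$, $0\le\theta\le\beta$, $\theta(t)=t/(2L)$ on $[\tau_N,L]$, and $L\int|\theta''|\le C$. Since $\int_{\tau_N}^Ldt/(Nt)=\log2$, there is $\mu\in C_c^\infty((0,\frac12))$ with
$$\mu\ge L|\theta''|+\frac1{Nt}\mathbf 1_{[\tau_N,L]},\qquad\int\mu\le C.$$
The function $w(t)=\beta(t)\int_0^t(t-t')\mu(t')\,dt'$ vanishes for $t\le0$, and satisfies $|w|\le C$ and $w''\ge\mu-C$. Define
$$\Psi^j(t,z)=\kappa\Big[w(t)\beta(z)-\big(\beta(t)-\theta(t)\big)p_*(z)-\theta(t)p_L(z)\Big].$$
For $t\le0$ this does not depend on $j$. Moreover,
$$\Psi^j_{tt}\ge\kappa\big[(\mu-L|\theta''|)\beta(z)-C\big],\qquad-\Psi^j_{zz}\ge\kappa\Big[\frac{\theta(t)}{3L}\mathbf 1_{[-L,L]}(z)-C\Big].$$
Fix an absolute $\kappa>0$ with $\kappa C\le1$. Then $S_{\Psi^j}\ge0$ everywhere. On the rectangle $P_{jk}=[\tau_k,2\tau_k]\times[\frac L2,\frac{3L}4]$ we have
$$S_{\Psi^j}\ge\operatorname{diag}(A_1,A_2),\qquad A_1=\frac\kappa{2N\tau_k},\quad A_2=\frac{\kappa\tau_k}{6L^2}.\tag{3.2}$$

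**Step 2: insertion of the old family with the axes exchanged.** Choose $r=r(N)>0$ so small that at least half the area of each $P_{jk}$ can be filled with disjoint closed rectangles of half-sides $r/\sqrt{A_1}$ and $r/\sqrt{A_2}$. Call these the *tiles of type $j$*. A tile $T$ with centre $(t_T,z_T)$ is mapped onto $Q$ by
$$\Theta_T(t,z)=\frac1r\big(\sqrt{A_2}\,(z-z_T),\ \sqrt{A_1}\,(t-t_T)\big).$$

The new family has one *main switch*, of direction $1$ and level $0$. It also has, for each tile $T$ of each type, a separate copy of every old switch $\nu$, with half-plane $\Theta_T^{-1}(H_\nu)$. The number of tiles depends only on $N$.

If the main switch has value $j$ and the switches of $T$ have values $\omega_T$, define
$$\psi=\Psi^j-r^2\sum_{T\text{ of type }j}\psi^{\omega_T}\circ\Theta_T,\qquad\varphi=r^2\sum_{T\text{ of type }j}\varphi^{\omega_T}\circ\Theta_T.$$
On a tile $T$ of type $j$, put $G=r\,D\Theta_T$. By (3.2),
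$$S_\psi\ge G^{\mathsf T}S_{\psi^{\omega_T}}G,\qquad D^2\varphi=G^{\mathsf T}D^2\varphi^{\omega_T}G,$$
with the right sides evaluated at $\Theta_T(y)$. So the pair is admissible. All tiles lie in $\{t>0\}$, and therefore these pairs form a branching family.

**Step 3: the strength.** Let $(h^\omega)$ be a smooth $\eta$-convexifier of the new family. We write $h$ for $h^\omega$, and $\mathbb E_j$ for the average with the main switch fixed at $j$. Put $\sigma'=\sigma-b\eta/r^2$.

Let $T$ be a tile of type $j$. Set the main switch to $j$, and fix all other switches except those of $T$. Then the functions $r^{-2}h\circ\Theta_T^{-1}$ form an $(\eta/r^2)$-convexifier of the old family. Averaging over the other switches gives
$$\mathbb E_j\int_T\Big(\frac{h_{zz}}{A_2}+\frac{h_{tt}}{NA_1}\Big)\ge\frac{|T|}4\,\sigma'.$$
Sum over the tiles in $P_{jk}$, whose total area is at least $\tau_kL/8$, and multiply by $\kappa/(\tau_kL)$. This gives
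$$\mathbb E_j\int_{P_{jk}}\Big(\frac{6L}{\tau_k^2}h_{zz}+\frac2Lh_{tt}\Big)\ge\frac\kappa{32}\,\sigma'.\tag{3.3}$$
(If $\sigma'<0$, then (3.3) is trivial.)

Fix $\chi\in C_c^\infty((\frac14,1))$ with $0\le\chi\le1$ and $\chi=1$ on $[\frac12,\frac34]$. Put
$$\chi_j(z)=\chi(4^jz),\qquad m_j(h)=\int\chi_j(z)^2h_{zz}(0,z)\,dz.$$
On $P_{jk}$ we have $\chi_j=1$ and $t+\tau_N\le3\tau_k$. Sum (3.3) over $k$, and apply Lemma 3.1(i) with $\delta=\tau_N$ and then Lemma 3.1(ii) with $\ell=N^{-1/2}$. We obtain
$$N\sigma'\le C\,\mathbb E_j\Big[\frac1L\int_0^L\!\!\int_0^Lh_{tt}+2^Nm_j(h)\Big]\le C\,\mathbb E_j\big[\sqrt N\,J(h)+2^Nm_j(h)\big].\tag{3.4}$$

The last term is controlled by the branching. Fix every switch except the main one, and let $h^1,\dots,h^K$ be the resulting functions. They differ by at most $\eta$ on $\{t=0\}$. Two integrations by parts give, for all $j,l$,
$$m_j(h^j)\le m_j(h^l)+C4^K\eta.$$
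The functions $\chi_j$ have disjoint supports in $[0,\frac12]$. So Lemma 3.1(ii), with the variables exchanged and $\ell=\frac12$, gives $\sum_jm_j(h^l)\le CN\,J(h^l)$. Average over $j$, over $l$, and over the other switches. Since $K=N2^N$, we get
$$\frac{2^N}K\sum_j\mathbb E_j\,m_j(h)\le C\,\mathbb E\,J(h)+C_N\eta.$$
The average of (3.4) over $j$ now reads
$$N(\sigma-b\eta/r^2)\le C\sqrt N\,\mathbb E\,J(h)+C_N\eta,$$
which is the asserted strength. $\square$

**Theorem 3.5.** *There are absolute constants $\sigma_0,C_*>0$ such that, for each $m\ge1$, there are a branching family with $D\ge1$ and a number $b\ge0$ with the following property. Let $(h^\omega)$ be an $\eta$-convexifier. Suppose that each $h^\omega$ extends to a $\Lambda$-Lipschitz convex function on $2Q$ with $\varphi^\omega+h^\omega$ convex on $2Q$. Then*
$$8\Lambda+b\eta\ge4^m\sigma_0.\tag{3.5}$$
*One may require in addition either one of the following:*

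(a) *the family has a single switch, of direction $1$;*

(b) $b+KD\le C_*^m$.

*Proof.* Start with no switches, $\psi=0$, and a fixed nonzero bump function $\varphi$ with $D^2\varphi\ge-\mathrm{Id}$. Every smooth convexifier has $h_{tt}\ge\max(0,-\varphi_{tt})$. So for every $N$ this family has strength $(\sigma_0,0)$, where $\sigma_0=\int_Q\max(0,-\varphi_{tt})>0$.

For (a), apply Lemma 3.4 once, with $c\sqrt N\ge4^m$. For (b), fix $N$ with $c\sqrt N\ge4$ and apply it $m$ times. In both cases we obtain strength $(4^m\sigma_0,b)$.

A smooth convex $\Lambda$-Lipschitz function has $J(h)\le8\Lambda$, which proves (3.5) in the smooth case. In general, mollify $h^\omega$ at scale $\varepsilon$. Since $D^2\varphi^\omega$ is uniformly continuous, adding $o(1)|y|^2$ produces a smooth $(\eta+2\Lambda\varepsilon)$-convexifier. Let $\varepsilon\to0$. $\square$

## 4 Convexity and monotonicity of differences

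In this section $c,C,C_0,C_1,R_0$ and the constants in $O(\cdot)$ depend only on $M$. We first realize a branching family on the flats of $M$.

**Proposition 4.1.** *Take a family as in Theorem 3.5, all of whose switches have directions in $I$. Let $R\ge\max\{R_0,(b+KD)^2\}$. Then there are a smooth function $f$ and a smooth field $X$ on $M$ such that:*

(i) *$f$ is supported in $\{|x_1|\le R\}$, and $|\operatorname{grad}f|+|X|\le C$;*

(ii) *$X$ and $X+\operatorname{grad}f$ are monotone;*

(iii) *if $g:M\to\mathbb R$ is convex, and $f+g$ is convex along every geodesic segment in $\{|x_1|\le2R\}$, then $\operatorname{Lip}(g,C_1R)\ge c\,4^m$.*

*Proof.* **Step 1: encoding the switches.** Number the switches so that $c_1\le\dots\le c_D$. Put
$$\lambda_\nu=R^2(4K)^{D-\nu}e^{-Rc_\nu},\qquad s_i^\omega=\sum_{i(\nu)=i}\omega_\nu\lambda_\nu\quad(i\in I).$$
We have $\lambda_{\nu+1}\le\lambda_\nu/(4K)$. By considering the first switch of direction $i(\nu)$ at which $\omega$ and $\omega'$ differ, we see that
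$$\omega_\nu\ne\omega'_\nu\quad\Longrightarrow\quad|s^\omega_{i(\nu)}-s^{\omega'}_{i(\nu)}|\ge\lambda_\nu/2.$$

For each $\nu$, label every real number by the value $\omega_\nu$ of a nearest point $s^\omega_{i(\nu)}$. Mollify the indicator functions of the $K$ labels at scale $\lambda_\nu/8$. This gives a smooth partition of unity $(\pi_{\nu,j})_{j\le K}$ on $\mathbb R$ with
$$\pi_{\nu,\omega_\nu}(s^\omega_{i(\nu)})=1,\qquad\sum_j|\pi_{\nu,j}'|\le C\lambda_\nu^{-1},\qquad\sum_j|\pi_{\nu,j}''|\le C\lambda_\nu^{-2}.$$
For $s=(s_i)_{i\in I}$ define
$$(\bar\psi,\bar\varphi)(y,s)=\sum_\omega(\psi^\omega,\varphi^\omega)(y)\prod_\nu\pi_{\nu,\omega_\nu}(s_{i(\nu)}).$$
For fixed $s$ this is a convex combination of admissible pairs, so it is admissible. At $s=s^\omega$ it equals $(\psi^\omega,\varphi^\omega)$.

Let $F$ be any of $\bar\psi_t,\bar\psi_z,\bar\varphi,\bar\varphi_t,\bar\varphi_z$. If $y\in H_\nu$, the coefficients in the sum defining $F(y,\cdot)$ do not depend on $\omega_\nu$, so the factors belonging to $\nu$ add up to $1$. Only switches with $c_\nu<y_{i(\nu)}$ remain. For the remaining switches of direction $i$ we have $\sum\lambda_\nu^{-1}\le2R^{-2}e^{Ry_i}$. By (3.1),
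$$|F|\le4,\qquad|\partial_{s_i}F|\le CR^{-2}e^{Ry_i},\qquad|\partial_{s_i}\partial_{s_l}F|\le CR^{-4}e^{Ry_i+Ry_l}.\tag{4.1}$$

**Step 2: the function and the field.** Substitute $y=(x_1,x_2)/R$ and $s=(s_i(u))_{i\in I}$, and put
$$f=R\,\bar\varphi,\qquad W=\bar\psi_t\operatorname{grad}x_1-\bar\psi_z\operatorname{grad}x_2.$$
Both vanish outside $\{y\in Q\}$. The exponentials in (4.1) cancel those in Lemma 2.2(ii). In particular, $|W|+|\operatorname{grad}f|\le C$.

For $v\in TM$ put $\xi=(dx_1(v),dx_2(v))$. The chain rule, Lemma 2.2 and (4.1) give
$$\begin{aligned}\langle\nabla_vW,v\rangle&=R^{-1}(\bar\psi_{tt}\xi_1^2-\bar\psi_{zz}\xi_2^2)+O\big(R^{-2}|\xi||v_\perp|+|v_\perp|^2\big),\\ \operatorname{Hess}f(v,v)&=R^{-1}D_y^2\bar\varphi(\xi,\xi)+O\big(R^{-1}|\xi||v_\perp|+|v_\perp|^2\big).\end{aligned}$$
In the first line, the two terms containing $\bar\psi_{tz}$ cancel. By admissibility, both $\langle\nabla_vW,v\rangle$ and $\langle\nabla_v(W+\operatorname{grad}f),v\rangle$ are at least
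$$-\frac2R|\xi|^2\,\mathbf 1_{\{y\in Q\}}-C|v_\perp|^2.$$

Let
$$\Phi=C_0\langle a_0,a\rangle+12\sqrt{R^2+x_1^2+x_2^2}.$$
The square root is a convex function of $(x_1,x_2)$, and its Euclidean Hessian is at least $(3^{3/2}R)^{-1}\mathrm{Id}$ when $y\in Q$. By Lemma 2.2(i),
$$\operatorname{Hess}\Phi(v,v)\ge\frac2R|\xi|^2\,\mathbf 1_{\{y\in Q\}}+(C_0-C)|v_\perp|^2.$$
For large $C_0$, the field $X=W+\operatorname{grad}\Phi$ therefore satisfies (i) and (ii).

**Step 3: recovering a convexifier.** Fix a linear right inverse $\iota:\mathbb R^2\to\mathfrak a$ of $(x_1,x_2)$, and put $p(u,y)=(u,R\,\iota y)$. Let $\Gamma\subset U$ be the group generated by the elements $u_\nu=\exp(\lambda_\nu E_{i(\nu)})$, and let $|u|$ be the corresponding word length.

Since $KD\le R$, we have $R^2\lambda_\nu\le e^{CR}$. Lemma 2.2(iii), with $a=0$ and $T=CR$, gives a constant $C_1$ such that
$$p(u,y)\in B(o,C_1R)\qquad\text{whenever }|u|\le R^2\text{ and }y\in2Q.$$

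Let $g$ be as in (iii), and let $\Lambda>\operatorname{Lip}(g,C_1R)$. The group $U$ need not be commutative, so we take a penalized maximum over the flats that encode $\omega$:
$$h^\omega(y)=\frac1R\max\Big\{g(p(u,y))-\Lambda|u|\ :\ u\in\Gamma,\ |u|\le R^2,\ s(u)=s^\omega\Big\}.$$
The index set is finite. It contains $\prod_\nu u_\nu^{\omega_\nu}$, whose word length is at most $KD$. For every $u$ in it, $f(p(u,y))=R\varphi^\omega(y)$. Hence $h^\omega$ and $\varphi^\omega+h^\omega$ are convex on $2Q$, and $h^\omega$ is $C\Lambda$-Lipschitz.

Comparison with $\prod_\nu u_\nu^{\omega_\nu}$ shows that every maximizer satisfies
$$|u|\le KD+2C_1R\le R^2-K,$$
provided that $R_0$ is large.

Suppose that $\omega'$ differs from $\omega$ only at $\nu$, and that $y\in Q\cap H_\nu$. If $u$ is a maximizer for $h^\omega(y)$, then $u'=u\,u_\nu^{\omega'_\nu-\omega_\nu}$ is a competitor for $h^{\omega'}(y)$, and $|u'|\le|u|+K$. Also
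$$K\lambda_\nu e^{Ry_{i(\nu)}}\le R^2(4K)^D.$$
Lemma 2.2(iii), with $e^T=R^2(4K)^D$, gives $d(p(u,y),p(u',y))\le C(\log R+KD)$. By symmetry in $\omega,\omega'$, the functions $h^\omega$ form an $\eta$-convexifier with
$$\eta=C\Lambda\,\frac{\log R+KD}R\le\frac{C\Lambda}{\sqrt R}.$$
Since $b\le\sqrt R$, inequality (3.5) gives $C\Lambda\ge4^m\sigma_0$. This proves (iii). $\square$

We can now prove the main result.

**Theorem 4.2.** *Let $M$ be a non-flat symmetric Hadamard manifold of rank at least two. There are a smooth Lipschitz function $f$ and smooth bounded monotone fields $X,X'$ on $M$ with*
$$\operatorname{grad}f=X'-X$$
*and with the following properties.*

(i) *If $g:M\to\mathbb R$ and $f+g$ are convex, then $g$ is not Lipschitz. Thus $f$ is not a difference of two Lipschitz convex functions.*

(ii) *If the non-Euclidean factor of $M$ has rank at least two, then every such $g$ satisfies*
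$$\operatorname{Lip}(g,R)\ge cR^\gamma\qquad\text{for all }R\ge C.$$
*Here $\gamma>0$ is an absolute constant, and $c,C>0$ depend only on $M$.*

*Proof.* For $m\ge1$, use the family of Theorem 3.5(b) if $I=\{1,2\}$, and that of Theorem 3.5(a) if $I=\{1\}$. Choose radii $R_m$ allowed by Proposition 4.1, with $R_{m+1}\ge4R_m$. In the first case we may take $R_m=R_0q^m$ with an absolute constant $q\ge4$.

Move the function and field given by Proposition 4.1 by the isometry (2.2) with $(u,a)=(1,\iota(4R_m,0))$, and call the results $f_m,X_m$. This isometry increases $x_1$ by $4R_m$ and moves $o$ by at most $CR_m$. Define
$$f=\sum_m2^{-m}f_m,\qquad X=\sum_m2^{-m}X_m,\qquad X'=X+\operatorname{grad}f.$$
The function $f_m$ and the corresponding field $W_m$ are supported in $\{3R_m\le x_1\le5R_m\}$, so their sums are locally finite. The corresponding functions $\Phi_m$ depend only on $a$, and their derivatives of each positive order are bounded uniformly in $m$. Hence $f,X,X'$ are smooth. The fields $X,X'$ are bounded and monotone.

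On $\{2R_m\le x_1\le6R_m\}$ we have $f=2^{-m}f_m$. If $g$ and $f+g$ are convex, Proposition 4.1(iii) applied to $2^mg$ gives
$$\operatorname{Lip}(g,CR_m)\ge c\,2^m\qquad\text{for all }m\ge1.$$
This proves (i). When $R_m=R_0q^m$, it proves (ii) with $\gamma=\log2/\log q$. $\square$

**Corollary 4.3.** *Let $M$ and $X$ be as in Theorem 4.2. There are no Lipschitz function $g$ and monotone set valued field $Z$ with $\partial_cg=X+Z$.*

*Proof.* Otherwise $\partial_cg$ and $\partial_c(f+g)\subseteq X'+Z$ would both be monotone. By Theorem 2.1, $g$ and $f+g$ would be convex, contrary to Theorem 4.2(i). $\square$

**Example 4.4.** Give $\mathbb S^n_{++}$ the metric $\langle A,B\rangle_P=\operatorname{tr}(P^{-1}AP^{-1}B)$, which is the Hessian metric of $-\ln\det$. This manifold is $\mathbb R\times SL_n(\mathbb R)/SO_n$, and its non-Euclidean factor has rank $n-1$. So Theorem 4.2(i) applies for $n\ge2$, and Theorem 4.2(ii) for $n\ge3$. The latter also applies to the product of two hyperbolic planes.

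## 5 Upper bounds

We finish by checking that curvature is responsible for Theorem 4.2, and that the exponent $\gamma$ cannot exceed $1$. The auxiliary lemma uses a contact point argument of the kind familiar from convex envelopes (compare [1]).

**Lemma 5.1.** *Let $Y:\mathbb R^n\to\mathbb R^n$ be continuous and monotone, with $|Y|\le1$. There is an $(n+3)$-Lipschitz function $g$ with $D^2g\ge\operatorname{sym}DY$ in the sense of distributions.*

*Proof.* By mollification and the Arzelà–Ascoli theorem, we may assume that $Y$ is smooth with bounded derivatives. Let $\varepsilon>0$, $S=\operatorname{sym}DY+\varepsilon\,\mathrm{Id}$ and $\rho=n+3$. On $B=B(0,\rho)$ consider the problem
$$\operatorname{div}\big(Y(\nabla u)+\varepsilon\nabla u\big)=\operatorname{tr}\big(S(\nabla u)D^2u\big)=1,\qquad u|_{\partial B}=0.$$
The equation is uniformly elliptic, with smooth coefficients depending only on $\nabla u$. Such a problem has a solution $u\in C^2(\bar B)$; see [9, Chapters 11 and 13–15].

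Testing with $(\rho^2-|p|^2)/2$ gives
$$\frac{\rho^2}{n+2}\le\rho+\frac{n\varepsilon}{|B|}\int_B(-u).$$
Hence $\min u\le-1/(n\varepsilon)$.

The function $g_\varepsilon(x)=\max_{p\in\bar B}(\langle x,p\rangle-u(p))$ is $\rho$-Lipschitz. For $|x|<1/(2\rho n\varepsilon)$, the maximum is attained at an interior point $p$. There $\nabla u(p)=x$, $P:=D^2u(p)\ge0$, and $\operatorname{tr}(SP)=1$ with $S=S(x)$. Therefore $SPS\le S$. Using $p+Sv$ as a competitor, we get
$$g_\varepsilon(x+v)\ge g_\varepsilon(x)+\langle p,v\rangle+\tfrac12\langle Sv,v\rangle+o(|v|^2).$$
A continuous function of one variable whose lower symmetric second derivative is everywhere nonnegative is convex. Applying this along lines, after subtracting a second primitive of $\langle Sv,v\rangle$, gives $D^2g_\varepsilon\ge S$ for $|x|<1/(2\rho n\varepsilon)$. A subsequential limit of $g_\varepsilon-g_\varepsilon(0)$ as $\varepsilon\to0$ is the required function. $\square$

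**Proposition 5.2.** *Let $M$ be any symmetric Hadamard manifold. Let $f$ and $X$ be smooth, with $|X|\le1$, and suppose that $X$ and $X+\operatorname{grad}f$ are monotone. Then there is a convex function $g$ such that $f+g$ is convex and*
$$\operatorname{Lip}(g,R)\le C(1+R)\qquad\text{for all }R>0,$$
*where $C=C(M)$. If $M$ is flat, $g$ can be chosen Lipschitz.*

*Proof.* The flat case follows from Lemma 5.1. In general, fix $p\in M$ and use normal coordinates at $p$. By homogeneity, the constants below do not depend on $p$.

On $B(p,3)$ the covector field $X^\flat$ is bounded and satisfies $\operatorname{sym}DX^\flat\ge-C\,\mathrm{Id}$. Let $\zeta$ be a fixed cutoff supported in this ball and equal to $1$ on $B(p,2)$. For large $C'$, the field $\zeta X^\flat+C'\nabla\sqrt{1+|x|^2}$ is bounded and monotone in the Euclidean sense. Lemma 5.1 and a mollification give a smooth function $g_p$ such that, on $B(p,2)$,
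$$|g_p|+|\operatorname{grad}g_p|\le C,\qquad\operatorname{Hess}g_p(v,v)\ge\langle\nabla_vX,v\rangle-C|v|^2.$$

Let $p$ range over a maximal $1$-separated set. The balls $B(p,2)$ have bounded overlap and carry a partition of unity $(\zeta_p)$ with uniformly bounded first and second derivatives. So $G=\sum_p\zeta_pg_p$ satisfies the last two inequalities on all of $M$, with a larger $C$.

Since $\operatorname{Hess}d(o,\cdot)^2(v,v)\ge2|v|^2$, the function $g=G+C\,d(o,\cdot)^2$ satisfies $\operatorname{Hess}g(v,v)\ge\langle\nabla_vX,v\rangle$. Hence $g$ and $f+g$ are convex, and $g$ has the stated growth. $\square$

**Remark 5.3.** Thus a multiple of the squared distance, as in [3, Example 4.2], together with a Lipschitz correction, makes the function of Theorem 4.2 convex. Under the hypothesis of Theorem 4.2(ii), no convex function of growth $o\big(d(o,\cdot)^{1+\gamma}\big)$ does so. Indeed, a convex function $g$ satisfies $\operatorname{Lip}(g,R)\le2R^{-1}\sup_{B(o,2R)}|g|$.

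## References

[1] O. Alvarez, J.-M. Lasry and P.-L. Lions, *Convex viscosity solutions and state constraints*, J. Math. Pures Appl. 76 (1997) 265–288.

[2] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math. 18, Part 1 (1970) 1–9.

[3] A. Barani, *Generalized monotonicity and convexity for locally Lipschitz functions on Hadamard manifolds*, Differ. Geom. Dyn. Syst. 15 (2013) 26–37.

[4] J. Borwein and H. Wiersma, *Asplund decomposition of monotone operators*, SIAM J. Optim. 18 (2007) 946–960.

[5] S. Conti, D. Faraco and F. Maggi, *A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions*, Arch. Ration. Mech. Anal. 175 (2005) 287–300.

[6] C. Criscitiello and N. Boumal, *Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles*, Conference on Learning Theory, 2022.

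[7] J. X. Da Cruz Neto, O. P. Ferreira and L. R. Lucambio Pérez, *Monotone point-to-set vector fields*, Balkan J. Geom. Appl. 5 (2000) 69–79.

[8] O. P. Ferreira, D. S. Gonçalves, M. S. Louzeiro, S. Z. Németh and J. Zhu, *A subdifferential characterization via Busemann functions and applications to DC optimization on Hadamard manifolds*, arXiv:2602.20931 (2026).

[9] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] L. Hamilton and A. Moitra, *A no-go theorem for robust acceleration in the hyperbolic plane*, Advances in Neural Information Processing Systems 34, 2021.

[11] P. Hartman, *On functions representable as a difference of convex functions*, Pacific J. Math. 9 (1959) 707–713.

[12] S. Helgason, *Differential Geometry, Lie Groups, and Symmetric Spaces*, Academic Press, 1978.

[13] S. Hosseini, *Characterization of lower semicontinuous convex functions on Riemannian manifolds*, INS Preprint 1610, Bonn, 2016.

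[14] C. Li, G. López and V. Martín-Márquez, *Monotone vector fields and the proximal point algorithm on Hadamard manifolds*, J. London Math. Soc. 79 (2009) 663–683.

[15] S. Z. Németh, *Monotone vector fields*, Publ. Math. Debrecen 54 (1999) 437–449.

[16] R. T. Rockafellar, *Monotone operators associated with saddle-functions and minimax problems*, Proc. Sympos. Pure Math. 18, Part 1 (1970) 241–250.

[17] H. Shugart, *Acyclic monotone operators are not closed under addition*, arXiv:2604.22570 (2026).
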